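# Differentially Private Model Selection without a Stable Answer, and the Lattice of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Thakurta showed that a model selector which returns the same model on most subsamples can be made differentially private with few extra samples. Many selectors have only a one-sided version of this property. Their output varies, but it has dimension at most $s$ and usually *contains* the truth. We ask what privacy costs for such selectors.

The cost can be bounded independently of the number of models, and is governed by how the models intersect. Suppose the private output may have dimension $2s$. Up to logarithms, the worst-case factor by which the sample size must grow is $s^{1/2}/\epsilon$ for distributive classes of models, $s/\epsilon$ for modular classes, and $s^{3/2}/\epsilon$ for classes that are only closed under intersection.

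For linear subspaces we determine the factor up to a constant, over the reals and over every finite field. Over the reals it is $\Theta(s\log(1/\delta)/\epsilon)$, and it is attained in polynomial time by a stability argument.

## 1 Introduction

Model selection procedures often err on the side of including too much. Under sparse eigenvalue conditions, for example, the Lasso selects a small set of features that includes every large coefficient [30]. The other selected features may change from one sample to the next. This is usually acceptable, since the purpose of selection is to leave a low-dimensional fitting problem.

The generic route to private model selection does not cover such procedures. Smith and Thakurta [26] privatize any selector $f$ that is *subsampling stable*, meaning that most subsamples of the data give the same output. The sample size grows by a factor of $O(\log(1/\delta)/\epsilon)$, however many models there are. If $f$ adds a different spurious feature each time, their algorithm releases nothing.

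When models are sets of features, the subsamples can vote on each feature separately [20]. Other models have no such decomposition. The generalized Lasso [28], for instance, selects a linear subspace, such as the vectors that are constant on each of $s$ clusters of coordinates. This leads to the question studied here.

*If a selector usually returns a small model containing the truth, can a private algorithm do the same, and with how many more samples?*

**Our Contributions.** We show that the answer is yes for every class of models closed under intersection. We determine the worst-case cost for distributive, modular and arbitrary classes, and find a different power of the dimension for each.

**Differential privacy.** A data set $\mathcal D$ is a finite multiset of records. Two data sets are *neighbors* if one is the other with a record added.

**Definition 1** (see [9]). *Two distributions are $(\epsilon,\delta)$-close if, for every event, the probability under each is at most $e^\epsilon$ times the probability under the other, plus $\delta$. An algorithm is $(\epsilon,\delta)$-differentially private if its output distributions on neighbors are $(\epsilon,\delta)$-close.*

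Throughout, $s\ge1$, $0<\epsilon\le1$, $0<\delta\le(\epsilon/2s)^{10}$, and $L=\ln(1/\delta)$. The algorithms also apply to larger $\delta$, with $L$ replaced by $O(\log(2s/\epsilon\delta))$.

**Models.** A model is a set of parameter values.

**Definition 2.** *A* model class *is a family $\mathcal M$ of sets, closed under pairwise intersection, with a function $\dim:\mathcal M\to\{0,1,\dots\}$ that takes the value $0$ and satisfies $\dim A<\dim B$ whenever $A\subsetneq B$. We write $\mathcal M_s$ for the models of dimension at most $s$.*

The intersection of any nonempty family of models is a model, namely a finite subintersection of least dimension. So there is a least model $\mathbf 0$. Likewise, every set contained in some model has a *hull*, the smallest model containing it.

The class is *modular* if every union $A\cup B$ of two models has a hull $A\vee B$, and
$$\dim(A\vee B)+\dim(A\cap B)=\dim A+\dim B. \tag{1}$$
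It is *distributive* if, in addition, $\cap$ distributes over $\vee$. Linear subspaces form a modular class. Coordinate subspaces, which we call *supports*, form a distributive class.

**Definition 3** (Overhead). *A* selection problem *is a set of pairs $(P,\theta)$, where $P$ is a distribution on records and $\theta$ is a parameter. An algorithm has* coverage $c$ from $n$ samples *if, for every such pair, its output on $n$ independent draws from $P$ contains $\theta$ with probability at least $c$.*

*The* overhead *of $\mathcal M$ is the infimum of those $\omega$ for which the following holds for all problems and all $n_0$. If some selector with values in $\mathcal M_s$ has coverage $3/4$ from $n_0$ samples, then some $(\epsilon,\delta)$-differentially private algorithm with values in $\mathcal M_{2s}$ has coverage $2/3$ from at most $\omega n_0$ samples.*

### 1.1 Generic Algorithms for Selectors that Overfit

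**Theorem 4.** *The overhead obeys the following bounds. The first and third lower bounds hold for all sufficiently large $s$.*

| Type of class | Upper bound for every such class | Lower bound | Class giving the lower bound |
|---|---|---|---|
| Distributive | $O(\sqrt s\,L/\epsilon)$ | $\Omega\big(\sqrt s/(\epsilon\log^{3/2}s)\big)$ | supports in $\mathbb R^p$, $p\ge5s$ |
| Modular | $O(sL/\epsilon)$ | $\Omega(sL/\epsilon)$ | subspaces of $\mathbb R^p$, $p\ge4s+5$ |
| Arbitrary | $O((sL)^{3/2}/\epsilon)$ | $\Omega\big(s^{3/2}/(\epsilon\log^{3/2}s)\big)$ | supports that omit a level of each categorical variable |

The first row uses standard methods and serves as a baseline. In the third row, the algorithm does not increase the dimension at all.

**Technique: Voting without features.** Let $M_1,\dots,M_m$ be the models selected on subsamples. In a modular class we maximize
$$F_\lambda(W)=\sum_{i=1}^m\dim(W\cap M_i)-\lambda\dim W. \tag{2}$$
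For supports this keeps the features with more than $\lambda$ votes. In general the maximizers form a chain as $\lambda$ varies, and changing a few $M_i$ has no more effect than shifting $\lambda$ slightly. In the relevant range of $\lambda$ the chain has at most $2s+1$ members, so some member persists over a long interval. That member is stable even though $f$ is not.

In an arbitrary class, no single model need contain all the frequently covered parameters. There we privately learn a distribution over models.

### 1.2 Linear Models and the Optimality of Stability Arguments

**Theorem 5.** *Let $\mathbb F$ be $\mathbb R$ or a finite field. Put $r=1$ for $\mathbb R$, and $r=\lceil2\sqrt{L/\ln|\mathbb F|}\,\rceil$ otherwise. If $s\ge r$ and $p\ge4s+5$, the overhead of the class of subspaces of $\mathbb F^p$ is*
$$\Theta\Big(\frac{sL}{r\epsilon}\Big)=\Theta\Big(\frac s\epsilon\min\big\{L,\sqrt{L\ln|\mathbb F|}\big\}\Big).$$

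Thus searching for a stable model is optimal over the reals, although it loses a factor of $\sqrt s$ for supports. Over a small field one gains by also considering the subspaces *between* nearby members of the chain, because there are few of them.

For rational subspaces the algorithm runs in polynomial time. In particular, it applies to the generalized Lasso with any rational penalty matrix. It returns a subspace of dimension less than $2s$, with overhead independent of $p$.

**Techniques: Hidden flags.** For the lower bound, the records are the members of a random chain $V_1\subset\dots\subset V_s$ of real subspaces. A useful output contains $V_1$ but is far from being the whole space. So there is a level at which it gains a dimension inside $V_l$ and gains none inside $V_{l+1}$. Together with the other members of the chain, the output then determines $V_l$ exactly. Privacy permits this only if $\Omega(L/\epsilon)$ records hold $V_l$.

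**Assumptions.** Privacy holds on all inputs. The lower bounds concern the worst selection problem for a class, and a particular problem such as Gaussian regression can be cheaper. The third lower bound uses the requirement that the output belong to the class. We do not give an efficient implementation for arbitrary classes.

### 1.3 Prior Work on Aggregation and Privacy

Our algorithms use sample-and-aggregate [23]. Testing stability before release is due to Dwork and Lei [8], and we use the overlapping subsamples of Smith and Thakurta [26]. Gu and Cai [13] recently gave stability certificates and minimax bounds for private support recovery. Their target is the exact support, under a minimum signal condition. Nonprivate aggregation of selected models is studied for features in [1, 21] and for partially ordered classes in [27].

The closest antecedent of our modular algorithm is due to Kaplan et al. [18]. They approximate the span of a set of vectors by finding a repeated member in a chain of subspaces. Each of their records is one vector, and their guarantee degrades with the dimension of the total span, which here can be $ms$. Singhal and Steinke [25] recover a subspace that contains nearly all the input points. The chain of maximizers of (2) is a Harder–Narasimhan filtration [14], and our comparison of two such chains follows Topkis's monotonicity argument [29]. The last step of the algorithm is a form of sparse selection [11].

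For arbitrary classes, synthetic data algorithms for Littlestone classes [5, 10] yield a much larger power of $s$. We follow their use of online learning, which goes back to private multiplicative weights [15], and build experts as in [2]. Lemma 12 is a mechanism of the same kind as the structural exponential mechanism of Moran and Yan [22]. We claim no novelty for that idea and prove only the form we need.

The hidden flag is a linear-algebraic analogue of the nested code of Boneh and Shaw [4]. Our other lower bounds adapt the fingerprinting and grouping arguments of Bun, Ullman and Vadhan [6], with a prior as in [24].

## 2 Coverage and Privacy

Fix a possibly randomized selector $f$ with values in $\mathcal M_s$. A *$q$-subsample* $\hat{\mathcal D}$ keeps each record of $\mathcal D$ independently with probability $q$.

**Definition 6.** *The* subsampling coverage *of $\theta$ on $\mathcal D$ is $\operatorname{cov}_q(\theta;\mathcal D)=\Pr[\theta\in f(\hat{\mathcal D})]$.*

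All guarantees in this section hold for each fixed data set. The first two algorithms begin with the same step.

**Lemma 7.** *Let $\Delta=\lceil12L\rceil$, $m\ge400L$ and $q=\Delta/2m$. Let $M_1,\dots,M_m$ be the values of $f$ on independent $q$-subsamples.*

1. *The lists obtained from neighbors can be coupled so that, with probability at least $1-\delta^2$, they differ in fewer than $\Delta$ positions.*
2. *If $\operatorname{cov}_q(\theta;\mathcal D)\ge0.7$, then with probability at least $1-\delta^2$, at least $0.65m$ of the $M_i$ contain $\theta$.*

**A First Attempt.** In a distributive class, each model in $\mathcal M_s$ is determined by at most $s$ irreducible pieces. We can hold a noisy vote on each piece, as in private set union [12].

**Proposition 8.** *For a distributive class there are a rate $q=\Theta(\epsilon/(\sqrt sL))$ and an $(\epsilon,\delta)$-differentially private algorithm with values in $\mathcal M_{2s}$ whose output contains $\theta$ with probability at least $1-\delta$ whenever $\operatorname{cov}_q(\theta;\mathcal D)\ge0.7$.*

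Both statements are proved in Section A.1. This approach fails for subspaces, since even a plane would have to vote for infinitely many lines.

### 2.1 From Coverage to Stability

Let $\mathcal M$ be modular and let $\lambda$ be a positive integer. The function $F_\lambda$ in (2) is integer-valued and bounded above, so it has a maximizer. The next lemma, proved in Section A.2, holds however ties are broken.

**Lemma 9.** *Let $W$ maximize $F_\lambda$.*

1. *$\dim W\le ms/\lambda$.*
2. *$W$ contains every $\theta$ that lies in more than $\lambda$ of the $M_i$.*
3. *Let $0<\lambda'<\lambda$, and let $W'$ maximize the corresponding function $F'_{\lambda'}$ for a list that differs in fewer than $\lambda-\lambda'$ positions. Then $W\subseteq W'$.*

Call $\mathcal M$ *$d$-thin* if at most $1/\delta$ models lie between any two models $A\subseteq B$ with $\dim B-\dim A\le d$. Every class is $0$-thin, and this is the main case. When $d=0$, the score in Algorithm 1 is half the length of the run on which $W_j=W$, rounded down.

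---

**Algorithm 1** $\mathcal A_{chain}$: Aggregation in a $d$-thin modular class

1. Set $t=\lceil24L/\epsilon\rceil$, $h=\lfloor2s/(d+1)\rfloor+1$, $J=2th$, $\Delta=\lceil12L\rceil$, $m=10J\Delta$ and $q=1/(20J)$.
2. Run $f$ on $m$ independent $q$-subsamples to get $M_1,\dots,M_m$.
3. For $j=0,\dots,J$, find a maximizer $W_j$ of $F_{m/2+j\Delta}$.
4. Let $\sigma(W)$ be the largest integer $u\ge1$ for which there are $a,b\in\{0,\dots,J\}$ with
$$a+u\le b-u,\qquad \dim W_a-\dim W_b\le d,\qquad W_{b-u}\subseteq W\subseteq W_{a+u}.$$
If there is no such $u$, set $\sigma(W)=0$.
5. Give each $W$ with $\sigma(W)>0$ the weight $e^{\epsilon\sigma(W)/4}$, and give a symbol $\perp$ the weight $\delta^{-4}$. Output a sample drawn in proportion to the weights, replacing $\perp$ by $\mathbf 0$.

---

**Theorem 10.**

1. *$\mathcal A_{chain}$ is $(\epsilon,\delta)$-differentially private.*
2. *Its output has dimension less than $2s$. If $\operatorname{cov}_q(\theta;\mathcal D)\ge0.7$, the output contains $\theta$ with probability at least $1-\delta$. Here $1/q=\Theta\big((1+\frac s{d+1})L/\epsilon\big)$.*
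3. *For subspaces over $\mathbb Q$ or a finite field, with $d=0$, it makes $O(sL^2/\epsilon)$ calls to $f$ and otherwise runs in polynomial time.*

The proof is in Section A.3. Taking $s=1$ and encoding the possible answers as coordinate axes recovers the subsampling theorem of [26], up to constants, in our range of $\delta$.

### 2.2 Arbitrary Model Classes

**Theorem 11.** *Fix a constant $\gamma>0$. For every model class there are an integer $k=O_\gamma((sL)^{3/2}/\epsilon)$ and an $(\epsilon,\delta)$-differentially private algorithm $\mathcal A$ with values in $\mathcal M_s$ such that, for all $\mathcal D$ and $\theta$,*
$$\Pr[\theta\in\mathcal A(\mathcal D)]\ge\operatorname{cov}_{1/k}(\theta;\mathcal D)-\gamma.$$

The algorithm maintains a distribution $\mu$ on $\mathcal M_s$. It repeatedly finds a set that a list $M_1,\dots,M_k\in\mathcal M_s$ covers more often than $\mu$ does. For a set $Q$ of parameters, put
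$$v(Q)=\#\{i:Q\subseteq M_i\}-k\Pr_{M\sim\mu}[Q\subseteq M].$$
Let $\mathcal Q$ be the set of intersections of sublists. We represent the empty intersection by a symbol $\top$ that contains every model and is contained in none. We set $\dim\top=s+1$ and $v(\top)=0$.

**Lemma 12.** *Let $0<\eta\le1$ and $R\ge6$. Draw $Q\in\mathcal Q$ with probability proportional to $e^{\eta v(Q)}R^{\dim Q}$.*

1. *For fixed $\mu$, lists that differ in one position give $(2\eta,6/R)$-close distributions.*
2. *For every $\theta$, $\ \mathbb E\,v(Q)\ge v(\{\theta\})-(s+1)\ln(R(k+1))/\eta$.*

The lemma and the theorem are proved in Section A.4.

## 3 Lower Bounds on the Overhead

One selection problem gives all the lower bounds, for every value of $n_0$.

**Definition 13** (List problem). *Let $\rho=\min\{1,4/n_0\}$. A list $M_1,\dots,M_K\in\mathcal M_s$ defines a distribution $P$ that gives mass $\rho/K$ to each record $(i,M_i)$ and the remaining mass to a blank record. The* list problem *consists of all pairs $(P,\theta)$ such that $\theta$ lies in at least $77\%$ of the list.*

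Returning the model in a random nonblank record has coverage at least $0.77(1-e^{-4})>3/4$ from $n_0$ samples.

For the rest of this section and Appendix B, $\mathcal A$ is an $(\epsilon,\delta)$-differentially private algorithm with coverage $2/3$ for this problem from $n\le\omega n_0$ samples. We compare its behavior with the experiment in which entry $i$ is *erased*, meaning that its mass is moved to the blank record. The comparison uses a standard coupling (cf. [19]).

**Lemma 14.** *Let the list be random, of length $K$. Let $E$ be an event that depends on the output and on the randomness generating the list. Write $\Pr_i$ for probability when entry $i$ is erased. Then*
$$\Pr[E]\le e^{108\epsilon\omega/K}\Big(\sqrt{\Pr\nolimits_i[E]}+\delta/\epsilon\Big).$$

### 3.1 Subspaces

**Theorem 15.** *Let $\mathbb F$ and $r$ be as in Theorem 5, with $s\ge r$. If $\mathcal A$ outputs subspaces of $\mathbb F^p$ of dimension at most $p-2s-5$, then*
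$$\omega\ge\frac{\lfloor s/r\rfloor L}{1080\,\epsilon}.$$

So allowing the output to have dimension far beyond $2s$ does not help. The proof is in Section B.2.

### 3.2 Supports and Categorical Variables

Consider one categorical variable with $\ell=\lfloor s/5\rfloor$ levels and $\ell$ further variables with five levels each. There is a feature for each level. The *factor class* consists of the supports that omit at least one level of every variable, as when a reference level is dropped. It is closed under intersection, and all its models have dimension less than $s$.

**Theorem 16.** *Let $s$ be sufficiently large.*

1. *For supports in $\mathbb R^p$ with $p\ge5s$, and outputs of dimension at most $2s$, we have $\omega=\Omega(\sqrt s/(\epsilon\log^{3/2}s))$.*
2. *For the factor class, we have $\omega=\Omega(s^{3/2}/(\epsilon\log^{3/2}s))$.*

In part 2 the list is divided into $\ell$ groups. By omitting a level of the first variable, the output names a group. Coverage then forces it to resemble that group on the other variables. By a fingerprinting argument, every group must therefore contribute about $\sqrt\ell/\epsilon$ records. The proof is in Section B.3.

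## 4 Sample Complexity of Private Model Selection

*Proof of Theorems 4 and 5.* The lower bounds are Theorems 15 and 16.

For the upper bounds, let $f_0$ have coverage $3/4$ from $n_0$ samples. Let $f$ apply $f_0$ to a uniformly random ordered choice of $n_0$ of its records, and return $\mathbf 0$ if it has too few. Take $n=\lceil Cn_0/q\rceil$, where $C$ is a large constant and $q$ is the rate of the relevant algorithm. Then
$$\operatorname{cov}_q(\theta;\mathcal D)=\Pr[\mathrm{Bin}(n,q)\ge n_0]\cdot Y(\mathcal D),$$
where $Y$ is a U-statistic of order $n_0$ with kernel in $[0,1]$ and mean at least $3/4$. The first factor is at least $0.99$. Hoeffding's inequality for U-statistics [16] gives
$$\Pr[Y<0.71]\le\exp(-2(0.04)^2\lfloor n/n_0\rfloor)\le0.01.$$
So the subsampling coverage is at least $0.7$ with probability at least $0.99$, and its mean is at least $0.74$. Proposition 8, Theorem 10 with $d=0$, and Theorem 11 with $\gamma=0.05$ now give the upper bounds in Theorem 4.

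Over a finite field, $\mathbb F^d$ has at most $|\mathbb F|^{d^2}$ subspaces. The class of subspaces is therefore $d$-thin for $d=\lfloor\sqrt{L/\ln|\mathbb F|}\rfloor$. Since $r\le2(d+1)$ and $s\ge r$, Theorem 10 gives overhead $O(sL/(r\epsilon))$. ∎

## References

[1] F. Bach. Bolasso: model consistent Lasso estimation through the bootstrap. In *ICML*, 2008.

[2] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[3] G. Birkhoff. *Lattice Theory*. AMS, third edition, 1967.

[4] D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Transactions on Information Theory*, 1998.

[5] O. Bousquet, R. Livni, and S. Moran. Synthetic data generators: sequential and private. In *NeurIPS*, 2020.

[6] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

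[8] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[9] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[10] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In *STOC*, 2021.

[11] B. Ghazi, R. Kumar, and P. Manurangsi. Differentially private clustering: tight approximation ratios. In *NeurIPS*, 2020.

[12] S. Gopi, P. Gulhane, J. Kulkarni, J. H. Shen, M. Shokouhi, and S. Yekhanin. Differentially private set union. In *ICML*, 2020.

[13] J. Gu and T. T. Cai. Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.

[14] G. Harder and M. S. Narasimhan. On the cohomology groups of moduli spaces of vector bundles on curves. *Mathematische Annalen*, 1975.

[15] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

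[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[17] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. arXiv:1512.03531, 2018.

[18] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, and N. Tur. On differentially private linear algebra. arXiv:2411.03087, 2024.

[19] V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. In *ITCS*, 2018.

[20] D. Kifer, A. Smith, and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. In *COLT*, 2012.

[21] N. Meinshausen and P. Bühlmann. Stability selection. *Journal of the Royal Statistical Society, Series B*, 2010.

[22] S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

[23] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

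[24] N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. In *COLT*, 2024.

[25] V. Singhal and T. Steinke. Privately learning subspaces. In *NeurIPS*, 2021.

[26] A. Smith and A. Thakurta. Differentially private feature selection via stability arguments, and the robustness of the Lasso. In *COLT*, 2013.

[27] A. Taeb, P. Bühlmann, and V. Chandrasekaran. Model selection over partially ordered sets. *PNAS*, 2024.

[28] R. J. Tibshirani and J. Taylor. The solution path of the generalized lasso. *Annals of Statistics*, 2011.

[29] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

[30] C.-H. Zhang and J. Huang. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Annals of Statistics*, 2008.

## A Coverage and Privacy

We use the following observation twice.

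**Lemma 17.** *Let $w,w'$ be finitely supported nonnegative weights with totals $Z,Z'>0$, and let $0\le b<1$. Suppose that $\sum(w-e^aw')_+\le bZ$ and $\sum(w'-e^aw)_+\le bZ'$. Then $P=w/Z$ and $P'=w'/Z'$ are $(2a,2b)$-close.*

*Proof.* The second hypothesis gives $(1-b)Z'\le e^aZ$. The first gives $P(E)\le e^aP'(E)Z'/Z+b$ for every event $E$. Hence $(1-b)P(E)\le e^{2a}P'(E)+b$, and so $P(E)\le e^{2a}P'(E)+2b$. The other direction is symmetric. ∎

### A.1 Proofs of Lemma 7 and Proposition 8

*Proof of Lemma 7.* Use the same sampling decisions for the common records, and the same coins for $f$ on identical subsamples. The lists can then differ only where the extra record is sampled. The number of such positions is binomial with mean $\Delta/2$, so it reaches $\Delta$ with probability at most $e^{-\Delta/6}\le\delta^2$. In part 2, Hoeffding's inequality bounds the failure probability by $e^{-m/200}\le\delta^2$. ∎

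*Proof of Proposition 8.* Let $I(M)$ be the set of join-irreducible models contained in $M$, excluding $\mathbf 0$. For supports these are the features of $M$. Birkhoff's representation of distributive lattices of finite length [3] shows that $M$ is the join of $I(M)$ and that $I(A\vee B)=I(A)\cup I(B)$. Together with (1), it gives $\dim M=\sum_{x\in I(M)}c_x$ for fixed positive integers $c_x$. In particular $|I(M_i)|\le s$.

Let $\tau=3\Delta\sqrt{sL}/\epsilon$ and $m=\lceil C\tau\sqrt L\rceil$ for a large constant $C$. Form the list of Lemma 7. For each $x\in\bigcup_iI(M_i)$, add $\mathcal N(0,\tau^2)$ noise to the count $\#\{i:x\subseteq M_i\}$. Output the join of those $x$ whose noisy count exceeds $0.6m$. If this join has dimension above $2s$, output $\mathbf 0$ instead. For large $C$, any $2ms$ of the noise variables are all smaller than $0.05m$ in absolute value with probability at least $1-\delta^2$.

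*Privacy.* Fix two lists that differ in fewer than $\Delta$ positions. Their count vectors are at Euclidean distance at most $\Delta\sqrt{2s}$. Suppose that both runs added noise at every $x$ that occurs in either list. The Gaussian mechanism [9] would then make the outputs $(\epsilon,\delta^2)$-close. This modification changes each output with probability at most $\delta^2$. With Lemma 7, the total additive error is at most $6\delta^2\le\delta$.

*Coverage.* Suppose that the noise is small and that at least $0.65m$ models contain $\theta$. Every irreducible model in the hull of $\theta$ is kept, so the join contains $\theta$. Every irreducible model in the join lies in a kept one, and so has count at least $m/2$. The dimension of the join is therefore at most $(2/m)\sum_i\dim M_i\le2s$. ∎

### A.2 Proof of Lemma 9

*Part 1.* We have $0=F_\lambda(\mathbf 0)\le F_\lambda(W)\le ms-\lambda\dim W$.

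*Part 2.* For models $A\subseteq B$ and $M$, applying (1) to $A$ and $B\cap M$ gives
$$\dim(B\cap M)-\dim(A\cap M)=\dim(A\vee(B\cap M))-\dim A\ \in\ [0,\dim B-\dim A]. \tag{3}$$
Suppose that $c>\lambda$ of the $M_i$ contain $\theta$. Let $Q$ be the hull of $\theta$ and let $B=W\vee Q$. If $\theta\in M_i$, then $Q\subseteq B\cap M_i$, so $W\vee(B\cap M_i)=B$. By (3),
$$0\ge F_\lambda(B)-F_\lambda(W)\ge(c-\lambda)(\dim B-\dim W).$$
Hence $B=W$, and $\theta\in W$.

*Part 3.* For all models $A,B,M$ we have $(A\vee B)\cap M\supseteq(A\cap M)\vee(B\cap M)$. With (1), this gives
$$F'_{\lambda'}(A\vee B)+F'_{\lambda'}(A\cap B)\ge F'_{\lambda'}(A)+F'_{\lambda'}(B).$$
Let the lists differ in $c$ positions, and put $z=\dim W-\dim(W\cap W')$. By (3), any model $M$ satisfies $0\le\dim(W\cap M)-\dim(W\cap W'\cap M)\le z$. Therefore
$$\begin{aligned}
0&\ge F'_{\lambda'}(W\vee W')-F'_{\lambda'}(W')\\
&\ge F'_{\lambda'}(W)-F'_{\lambda'}(W\cap W')\\
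&\ge F_\lambda(W)-F_\lambda(W\cap W')+(\lambda-\lambda'-c)z\ \ge\ (\lambda-\lambda'-c)z.
\end{aligned}$$
Since $c<\lambda-\lambda'$, we get $z=0$. This means $W\subseteq W'$. ∎

### A.3 Proof of Theorem 10

By Lemma 9, $W_0\supseteq\dots\supseteq W_J$ and $\dim W_0\le2s$. So this chain has at most $2s+1$ distinct members. Every model of positive score lies between some member $W_a$ and the last member whose dimension is within $d$ of $\dim W_a$. By thinness, at most $(2s+1)/\delta\le\delta^{-2}$ models have positive score.

*Proof of part 1.* Fix two lists that differ in fewer than $\Delta$ positions, and use primes for the second. Lemma 9 gives $W'_{j+1}\subseteq W_j$ and $W_{j+1}\subseteq W'_j$.

Suppose that $(a,b)$ witnesses $\sigma(W)=u\ge3$. Then $\dim W'_{a+1}-\dim W'_{b-1}\le\dim W_a-\dim W_b\le d$, and
$$W'_{b-u+1}\subseteq W\subseteq W'_{a+u-1}.$$
So $(a+1,b-1)$ witnesses $\sigma'(W)\ge u-2$. By symmetry, $|\sigma(W)-\sigma'(W)|\le2$ for every $W$.

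A model with positive score in both runs thus has weights within a factor $e^{\epsilon/2}$. A model with positive score in only one run has weight at most $e^{1/2}<2$. In each run such models have total weight at most $2\delta^{-2}$, which is $2\delta^2$ times the weight of $\perp$. By Lemma 17 the outputs are $(\epsilon,4\delta^2)$-close. Lemma 7 adds $\delta^2$, and $5\delta^2\le\delta$. ∎

*Proof of part 2.* A model of positive score lies between $W_J$ and $W_1$. By Lemma 9, $\dim W_1<2s$. The threshold defining $W_J$ is $0.6m$, so Lemmas 7 and 9 give $\theta\in W_J$ with probability at least $1-\delta^2$.

Divide $[0,J]$ into $h$ intervals of length $2t$. Since $h(d+1)>2s$, the dimension falls by at most $d$ across one of them. The model at its midpoint has score at least $t$, and hence weight at least $\delta^{-6}$. So $\perp$ is drawn with probability at most $\delta^2$. ∎

Part 3 uses the following result.

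**Theorem 18** ([17, Theorem 1.5 and Corollary 1.7]). *Given square matrices spanning a space $\mathcal B$ over $\mathbb Q$ or a finite field, one can find in deterministic polynomial time a subspace $X$ that maximizes $\dim X-\dim\mathcal B(X)$. Here $\mathcal B(X)$ is the span of the images of $X$ under the matrices in $\mathcal B$.*

The same holds for rectangular matrices, by padding with zero rows or columns.

*Proof of part 3.* For $i\le m$ and $a\le\lambda$, consider the map $\bigoplus_lM_l\to(\mathbb F^p)^\lambda$ that places the $i$th component in the $a$th block and puts zero elsewhere. Let $\mathcal B$ be the span of these maps.

For a subspace $X$ of the domain, let $W(X)\subseteq\mathbb F^p$ be the sum of its $m$ projections. Then $\mathcal B(X)=W(X)^\lambda$ and $X\subseteq\bigoplus_i(W(X)\cap M_i)$. So
$$\dim X-\dim\mathcal B(X)\le F_\lambda(W(X)).$$
Conversely, for any $W$, the space $X=\bigoplus_i(W\cap M_i)$ has $\dim X-\dim\mathcal B(X)\ge F_\lambda(W)$. Hence the subspace $X$ found by Theorem 18 gives a maximizer $W(X)$ of $F_\lambda$.

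When $d=0$, only the $W_j$ can have positive score, so the remaining steps are efficient. We write the output in reduced row echelon form, so that its description depends only on the subspace. ∎

Real subspaces with rational bases are handled by working over $\mathbb Q$. If $\theta$ lies in $0.65m$ of them, their intersection has a rational basis, and Lemma 9 places this basis in $W_J$.

### A.4 Proofs of Lemma 12 and Theorem 11

*Proof of Lemma 12.* Write $w(Q)=e^{\eta v(Q)}R^{\dim Q}$, with total $Z$. Let a second list, with candidate set $\mathcal Q'$, differ in position $i$. Common candidates have weights within a factor $e^\eta$.

For $Q\in\mathcal Q\setminus\mathcal Q'$, let $Q^+$ be the intersection of all $M_l\supseteq Q$ with $l\ne i$. Then $Q^+\in\mathcal Q\cap\mathcal Q'$, so $Q\subsetneq Q^+$. Since $Q$ is the intersection of all members of the list that contain it, $Q=Q^+\cap M_i$. The map $Q\mapsto Q^+$ is therefore injective.

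Passing from $Q$ to $Q^+$ lowers the count in $v$ by one and does not raise the probability term. It raises the dimension by at least one. So $w(Q)\le e^\eta w(Q^+)/R$, and $\mathcal Q\setminus\mathcal Q'$ has total weight at most $3Z/R$. Symmetry and Lemma 17 give part 1.

Every candidate is an intersection of at most $s+1$ members, so $|\mathcal Q|\le(k+1)^{s+1}$. The mean of $\ln w(Q)$ is $\ln Z$ minus the entropy of $Q$. It is therefore at least $\max\ln w-\ln|\mathcal Q|$. It follows that
$$\mathbb E\,v(Q)\ge\max_{\mathcal Q}v-(s+1)\ln(R(k+1))/\eta.$$
Finally, let $Q_\theta\in\mathcal Q$ be the intersection of the $M_i$ that contain $\theta$. It has the same count as $\{\theta\}$ and no larger probability term. So $v(Q_\theta)\ge v(\{\theta\})$, which gives part 2. ∎

*Proof of Theorem 11.* Assign the records independently and uniformly to $k$ blocks, and let $M_i$ be the value of $f$ on block $i$. Each block is a $(1/k)$-subsample. The lists obtained from neighbors can be coupled to differ in at most one position.

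The algorithm runs for $T=\lceil C_\gamma s\rceil$ rounds, where $C_\gamma$ is a large constant. In round $t$ it forms a distribution $\mu_t$, with score function $v_t$. It then draws $Q_t$ by Lemma 12, with $\eta=\epsilon/(10\sqrt{TL})$ and $R=12T/\delta$. At the end it outputs a sample from $T^{-1}\sum_t\mu_t$.

To define $\mu_t$, introduce an expert for each $I\subseteq[T]$ with $|I|\le s$. In round $t$ this expert proposes the smallest model in $\mathcal M_s$ that contains $Q_u$ for all $u\in I$ with $u<t$. If there is no such model, it proposes $\mathbf 0$. It gains $1$ if its proposal contains $Q_t$, and $0$ otherwise.

Let $\mu_t$ be the distribution of proposals under exponential weights. There are at most $(eT/s)^s$ experts. So on every sequence $Q_1,\dots,Q_T$, the total expected gain is within $\sqrt{Ts\ln(eT/s)/2}$ of the gain of the best expert [7, Theorem 2.2].

*Privacy.* The output depends on the data only through $Q_1,\dots,Q_T$. By advanced composition [9, Theorem 3.20], the privacy parameters are
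$$2\eta\sqrt{2T\ln(2/\delta)}+2\eta T(e^{2\eta}-1)\le\epsilon\qquad\text{and}\qquad 6T/R+\delta/2=\delta.$$

*Coverage.* Fix $M\in\mathcal M_s$ and start with the proposal $\mathbf 0$. Whenever $Q_t$ lies in $M$ but not in the current proposal, enlarge the proposal to the hull of the two. Each enlargement raises the dimension and stays inside $M$, so there are at most $s$ of them. Some expert therefore gains at least $\#\{t:Q_t\subseteq M\}-s$. Averaging over $M=M_1,\dots,M_k$ gives
$$\frac1{kT}\sum_tv_t(Q_t)\le\frac{s+\sqrt{Ts\ln(eT/s)/2}}T\le\frac\gamma2.$$
Now apply part 2 of Lemma 12 in each round and take expectations:
$$\operatorname{cov}_{1/k}(\theta;\mathcal D)-\Pr[\theta\in\mathcal A(\mathcal D)]=\frac1{kT}\sum_t\mathbb E\,v_t(\{\theta\})\le\frac\gamma2+\frac{(s+1)\ln(R(k+1))}{\eta k}.$$
The last term is at most $\gamma/2$ for a suitable $k=O_\gamma((sL)^{3/2}/\epsilon)$. ∎

## B Lower Bounds on the Overhead

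### B.1 Proof of Lemma 14

Condition on the randomness generating the list. Draw $\mathcal D$ from $P^n$, and replace the $c$ copies of entry $i$ by blanks to get $\mathcal D'$. The two data sets are at distance at most $2c$. Group privacy gives
$$\Pr[\mathcal A(\mathcal D)\in E]\le e^{2\epsilon c}\big(\Pr[\mathcal A(\mathcal D')\in E]+\delta/\epsilon\big).$$
The variable $c$ is binomial with mean at most $4\omega/K$, and $e^{4\epsilon}-1\le54\epsilon$. So $(\mathbb E\,e^{4\epsilon c})^{1/2}\le e^{108\epsilon\omega/K}$. Now average over the list and the sample and apply Cauchy–Schwarz, using $x^2\le x$ for probabilities. ∎

### B.2 Proof of Theorem 15

Let $X$ be a fixed $x$-dimensional subspace of $\mathbb F^{y}$, and let $Y$ be a uniformly random $r$-dimensional subspace. For finite $\mathbb F$ and $a\ge1$,
$$\Pr[\dim(X\cap Y)\ge a]\le4|\mathbb F|^{-a(y-r-x+a)}. \tag{4}$$
Indeed, $X$ has at most $4|\mathbb F|^{a(x-a)}$ subspaces of dimension $a$, and each lies in $Y$ with probability at most $|\mathbb F|^{-a(y-r)}$. Over $\mathbb R$, where $r=1$, we use instead that a random line lies in a fixed proper subspace with probability zero.

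Let $K=\lfloor s/r\rfloor$. Draw a uniformly random chain $0=V_0\subset V_1\subset\dots\subset V_{K+1}$ with $\dim V_l=rl$. The list is $V_1,\dots,V_K$. Let $W$ be the output of $\mathcal A$.

Every $\theta\in V_1$ lies in the whole list, so it is covered with probability at least $2/3$. This implies $\Pr[V_1\subseteq W]\ge1/3$. Over $\mathbb R$ this holds because $V_1$ is a line. Over a finite field it holds because a proper subspace contains at most half of $V_1$.

Put $a_l=\dim(W\cap V_l)-\dim(W\cap V_{l-1})$. If $V_1\subseteq W$, then $a_1=r$. In that case either $a_{K+1}>r/2$, or one of the events
$$E_l=\{a_l>r/2\ge a_{l+1}\},\qquad1\le l\le K,$$
occurs.

**The last level.** Given $V_1,\dots,V_K$ and $W$, the space $V_{K+1}/V_K$ is uniform in $\mathbb F^p/V_K$. If $a_{K+1}>0$, it has nonzero intersection with $(W+V_K)/V_K$, whose dimension is at most $p-2s-5$. By (4) with $a=1$ and $y\ge p-s$, this has probability at most $4|\mathbb F|^{-6}\le1/16$. Over $\mathbb R$ it has probability zero. Hence
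$$\sum_{l=1}^K\Pr[E_l]\ge\frac13-\frac1{16}>\frac14.$$

**The other levels.** Erase entry $l$, and condition on $W$ and on every member of the chain except $V_l$. In the $2r$-dimensional space $V_{l+1}/V_{l-1}$, the subspace $Y=V_l/V_{l-1}$ is then uniform. The subspace
$$X=\big((W\cap V_{l+1})+V_{l-1}\big)/V_{l-1}$$
is fixed. We have $x:=\dim X=a_l+a_{l+1}$ and $\dim(X\cap Y)=a_l$.

Let $a$ be the least integer with $a>r/2$ and $x-a\le r/2$. The event $E_l$ requires $\dim(X\cap Y)\ge a$, and $a(r-x+a)\ge r^2/4$. By (4),
$$\Pr\nolimits_l[E_l]\le4|\mathbb F|^{-r^2/4}\le4\delta.$$
Over $\mathbb R$, the event says that $X$ is a line and $Y=X$, which has probability zero.

Lemma 14 now gives
$$\tfrac14\le K\,e^{108\epsilon\omega/K}\big(2\sqrt\delta+\delta/\epsilon\big)\le3s\sqrt\delta\;e^{108\epsilon\omega/K}.$$
Since $12s\le\delta^{-0.4}$, it follows that $108\epsilon\omega/K\ge L/10$. ∎

### B.3 Proof of Theorem 16

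Let $\ell\le s$ be large and let $g\in\{1,\ell\}$. Put
$$N=\Big\lfloor\frac{\sqrt\ell}{4000\ln^{3/2}\ell}\Big\rfloor,\qquad H=100\ln\ell.$$
Generate the *cells* $(u,j)\in[g]\times[\ell]$ independently, as follows.

1. Draw a uniform ordered pair $(b_0,b_1)$ of distinct symbols from $[5]$.
2. Draw $y$ uniformly from $[-H,H]$, and set $\pi=1/(1+e^{-y})$.
3. Draw independent Bernoulli$(\pi)$ bits $x_1,\dots,x_N$. The cell holds the symbols $b_{x_1},\dots,b_{x_N}$.

A cell is *pure* if all its symbols agree. It fails to be pure with probability at most
$$\mathbb E\min\{1,Ne^{-|y|}\}\le(1+\ln N)/H\le0.01.$$

The *word* of $(u,i)\in[g]\times[N]$ consists of the $i$th symbols of the cells $(u,1),\dots,(u,\ell)$. We consider lists with $K=gN$ entries, in which entry $(u,i)$ depends only on $u$ and its word.

**Lemma 19.** *Suppose that the output of $\mathcal A$ determines $u^*\in[g]$ and sets $Z_1,\dots,Z_\ell\subseteq[5]$ such that*
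$$\mathbb E\sum_{j=1}^\ell\sum_{b=1}^5\mathbf 1[(u^*,j)\text{ is pure with symbol }b]\Big(\mathbf 1[b\in Z_j]-\frac{|Z_j|}5\Big)\ge\frac\ell{10}. \tag{5}$$
*Then $\omega>gN/(4\epsilon)$.*

*Proof.* Using the variables of cell $(u,j)$, define
$$\phi_{u,j}=\mathbf 1[u^*=u]\big(\mathbf 1[b_1\in Z_j]-\mathbf 1[b_0\in Z_j]\big),\qquad S_{u,i}=\sum_j\phi_{u,j}\,(x_{u,j,i}-\pi_{u,j}).$$
We bound $\mathbb E\sum_{u,i}S_{u,i}$ from both sides.

**Lower bound.** Let $\psi_{u,j}$ be the mean of $\mathbf 1[u^*=u](\mathbf 1[b\in Z_j]-|Z_j|/5)$ conditioned on cell $(u,j)$ being pure, where $b$ is its symbol. All cells are equally likely to be pure, so (5) implies $\sum_{u,j}\psi_{u,j}\ge\ell/10$.

Fix a cell, and let $\Phi(x)$ be the mean of $\phi_{u,j}$ given that its bits equal $x$. Conditioning also on $y$ does not change this mean. If all the bits are $1$, the output does not depend on $b_0$, which is uniform over the four symbols other than $b_1$. This gives $\Phi(1,\dots,1)=\frac54\psi_{u,j}$. In the same way, $\Phi(0,\dots,0)=-\frac54\psi_{u,j}$.

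Let $G(y)=\mathbb E[\Phi(x)\mid y]$. Differentiating the Bernoulli likelihood gives $G'(y)=\mathbb E[\Phi(x)\sum_i(x_i-\pi)\mid y]$. Since $|\Phi|\le1$,
$$\mathbb E\Big[\phi_{u,j}\sum_i(x_i-\pi)\Big]=\frac{G(H)-G(-H)}{2H}\ge\frac{\frac52\psi_{u,j}-4Ne^{-H}}{2H}.$$
Summing over the cells gives $\mathbb E\sum S_{u,i}\ge\ell/(10H)=\ell/(1000\ln\ell)$.

**Upper bound.** Suppose that $\omega\le gN/(4\epsilon)$, and put $\tau=3\sqrt{\ell\ln\ell}$. Erase entry $(u,i)$, and condition on the output and on all the variables $y,b_0,b_1$. The bits $x_{u,j,i}$ are then independent with means $\pi_{u,j}$. By Hoeffding's inequality, $S_{u,i}>\tau$ has probability at most $\ell^{-18}$.

By Lemma 14, the probability of this event without erasure is at most $e^{27}(\ell^{-9}+\delta/\epsilon)\le2e^{27}\ell^{-9}$. At most $N$ of the $S_{u,i}$ are nonzero, and each is at most $\ell$. So, for large $\ell$,
$$\mathbb E\sum_{u,i}S_{u,i}\le N\tau+2e^{27}gN\ell^{-8}\le\frac{3\ell}{4000\ln\ell}+1.$$
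This contradicts the lower bound. ∎

*Proof of part 1 of Theorem 16.* Take $g=1$ and $\ell=s$, and use $5\ell$ features indexed by $[\ell]\times[5]$. The support of an entry consists of the pairs $(j,b)$ such that $b$ is the $j$th symbol of its word.

Let $\theta$ be the indicator vector of the pairs $(j,b)$ such that cell $(1,j)$ is pure with symbol $b$. It lies in every model of the list. Let $Z_j$ be the set of $b$ such that the output includes feature $(j,b)$. Then $\sum_j|Z_j|\le2\ell$. Whenever $\theta$ is covered, $Z_j$ contains the symbol of each pure cell $(1,j)$.

The left side of (5) is therefore at least $(2/3-0.01-2/5)\ell\ge\ell/10$. Lemma 19 gives $\omega>N/(4\epsilon)$. ∎

*Proof of part 2 of Theorem 16.* Take $g=\ell=\lfloor s/5\rfloor$. The model of entry $(u,i)$ omits level $u$ of the first variable. From the $j$th five-level variable it omits the $j$th symbol of its word. It includes all other features.

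Let $B_{j,b}$ be the set of $u$ such that $b$ occurs in cell $(u,j)$. Let $\theta_{j,b}$ be the indicator vector of the levels $B_{j,b}$ of the first variable, together with level $b$ of the $j$th five-level variable. Every entry $(u,i)$ with $u\notin B_{j,b}$ contains $\theta_{j,b}$.

Each $u$ belongs to $B_{j,b}$ independently, with probability at most $1.01/5$. So $|B_{j,b}|\le0.23\ell$ with probability $1-o(1)$. In that case $\theta_{j,b}$ lies in at least $77\%$ of the list. Hence the output misses $\theta_{j,b}$ with probability at most $1/3+o(1)$.

The output belongs to the factor class. Let $u^*$ be the first level that it omits from the first variable. Let $z_j$ be the first level that it omits from the $j$th five-level variable. The output misses $\theta_{j,b}$ if $b=z_j$, and also if $b$ occurs in cell $(u^*,j)$. So it misses at least two of $\theta_{j,1},\dots,\theta_{j,5}$, unless that cell is pure with symbol $z_j$, in which case it misses at least one. Taking expectations,
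$$\Pr[(u^*,j)\text{ is pure with symbol }z_j]\ge2-\tfrac53-o(1)=\tfrac13-o(1).$$
With $Z_j=\{z_j\}$, the left side of (5) is at least $(1/3-1/5-o(1))\ell\ge\ell/10$. Lemma 19 gives
$$\omega>\frac{\ell N}{4\epsilon}=\Omega\Big(\frac{s^{3/2}}{\epsilon\log^{3/2}s}\Big).\qquad∎$$
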